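# Deep Networks Need Long Paths: Optimal Graph Interpolation in the Message-Passing Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradual domain adaptation (GDA) on graphs self-trains a graph neural network (GNN) along a generated path of $T$ steps. Current theory selects the Fused Gromov–Wasserstein (FGW) geodesic, which minimizes an upper bound on the shifts between consecutive graphs. We ask which path minimizes the shifts themselves. For $1<q<\infty$, let $D_L$ be the largest $q$-Wasserstein shift of node embeddings over all nonexpansive mean-aggregation GNNs of depth $L$. The energy of a path is the sum of $D_L^q$ over its steps.

First (*optimal rate*), we show that the least energy between graphs at distance $1$ is $\Theta_q(\min\{1,L/T\}^{q-1})$ in the worst case. Thus the geodesic rate $T^{1-q}$ can be out of reach, and $O(L)$ intermediate graphs may gain only a constant factor. Second (*optimal path*), we attain the rate using linear optimal transport alone, by giving each node its own interpolation time. In contrast, the FGW geodesic has no finite approximation ratio. Finally (*role of aggregation*), we show that for a wider class of aggregators, no number of intermediate graphs guarantees more than a constant gain, even at depth one.

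## 1 Introduction

GDA splits a large distribution shift into many small ones and follows them by self-training (Kumar et al., 2020). On graphs, the intermediate domains usually have to be generated. Zeng et al. (2026) bound the target error in terms of $\sum_t d_{\rm FGW}^q(\mathcal H_{t-1},\mathcal H_t)$. The FGW geodesic reduces this sum to $d_{\rm FGW}^q(\mathcal G_0,\mathcal G_1)/T^{q-1}$, and is optimal in that sense.

However, FGW charges for structural differences that message passing cannot detect. To avoid those charges, its geodesic may make changes that message passing does detect. One would rather use a geodesic of the distance that GNNs actually see, but it is unclear that one exists. A GNN sees the distribution of depth-$L$ neighborhoods. These cannot be moved independently, because every node belongs to the neighborhoods of other nodes. This leads to our question:

*If two graphs look similar to every GNN, can they be joined by a path that looks short to every GNN?*

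**Contributions.** The answer is yes, at a cost in depth that we determine up to constants.

- (*Optimal path.*) Any two graphs are joined by $T$ steps of size at most $7qL^{1-1/q}D_L(\mathcal G_0,\mathcal G_1)/T$. For the usual choice $q=2$, the path is $O(\sqrt L)$ times longer than the distance. It keeps only an $O(1/L)$ fraction of the nodes in transit at any time.
- (*Lower bound.*) The factor $L^{1-1/q}$ is necessary, even if the intermediate graphs may have arbitrary sizes, weights and features.
- (*Role of aggregation.*) No finite factor exists for aggregators that are merely Lipschitz in the $q$-Wasserstein distance.
- (*Comparison.*) The FGW geodesic can erase all class information between two graphs at distance zero. Replacing its coupling by a $D_L$-optimal one gives a finite factor, but the factor is then $\Omega(L)$.

## 2 Related Works

**Gradual Domain Adaptation.** Kumar et al. (2020) analyze gradual self-training under a margin condition. Wang et al. (2022) relate its error to path length, and He et al. (2023) generate domains on Wasserstein geodesics. For graphs, Zeng et al. (2026) use FGW geodesics, and Lei et al. (2026) select vertices from a pool of FGW barycenters. These two works are closest to ours. Neither compares its path with the best path for the shift of GNN embeddings.

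**Distances Induced by Message Passing.** Our node distance is a finite-horizon, undiscounted bisimulation metric (Desharnais et al., 2004; van Breugel & Worrell, 2005). Its relatives in graph learning include the Weisfeiler–Lehman distance (Chen et al., 2022), the tree mover's distance (Chuang & Jegelka, 2022), and the metrics of Böker et al. (2023). We claim no novelty for the distance or for its dual description in Lemma 1. Amran et al. (2026) point out that graphs realize only some distributions of neighborhoods. Our results measure how far the realizable set is from being geodesically convex.

**Geodesics.** The Gromov–Wasserstein and FGW spaces are geodesic (Sturm, 2012; Vayer et al., 2020; Bauer et al., 2026). So is the adapted Wasserstein space of filtered processes (Bartl et al., 2021), whose distance is recursive like ours. There the interpolants need not be stationary or reversible, so they need not come from graphs. Our lower bound borrows two classical ideas: the linear drift of walks on high-girth graphs (Linial et al., 2002), and Lipschitz extension by intersecting balls (Aronszajn & Panitchpakdi, 1956).

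## 3 Preliminaries

We fix notation in Section 3.1, define the distance in Section 3.2, and recall FGW geodesics in Section 3.3.

### 3.1 Notations

A graph $\mathcal G=(\mathcal V,A,X)$ has a finite node set, a symmetric nonnegative matrix $A$ with positive row sums, and features $X:\mathcal V\to\mathbb R^d$. Its degree distribution is $\mu$. Its random-walk matrix is $P$, with rows $P_u$. The kernel $K(u,u')=P(u,u')/\mu(u')$ is symmetric. Subscripts $0$ and $1$ denote source and target.

Vectors carry the maximum norm $\|\cdot\|$. We fix $1<q<\infty$ and put $p=q/(q-1)$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, $W_q$ for the Wasserstein distance, and $\Pi$ for sets of couplings.

### 3.2 Message-Passing Space

**Definition 1 (GNN).** A GNN of depth $L$ is a map $f=h^{(L)}$, where
$$h^{(0)}(u)=\phi_0(X(u)),\qquad h^{(l)}(u)=\phi_l\big(h^{(l-1)}(u),\,Ph^{(l-1)}(u)\big).$$
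The $\phi_l$ are $1$-Lipschitz and have arbitrary widths.

Any mean-aggregation network with Lipschitz layers has this form after its hidden states and output are rescaled.

**Definition 2 (Message-passing distance).** For nodes $u,v$ of any two graphs, set
$$d_0(u,v)=\|X(u)-X(v)\|,\qquad d_l(u,v)=\max\{d_0(u,v),\ \mathrm{OT}_{l-1}(P_u,P_v)\},$$
where $\mathrm{OT}_l$ is the $1$-Wasserstein distance with ground cost $d_l$. For $L\ge1$, define
$$D_L(\mathcal G_0,\mathcal G_1)=\min_{\pi\in\Pi(\mu_0,\mu_1)}\|d_L\|_{L^q(\pi)}.$$

Both $d_L$ and $D_L$ are pseudometrics, and they describe GNNs exactly.

**Lemma 1 (Duality).** *Every GNN $f$ of depth $L$ satisfies $\|f(u)-f(v)\|\le d_L(u,v)$. For any two graphs, a single GNN attains equality on all pairs of nodes. Hence*
$$D_L(\mathcal G_0,\mathcal G_1)=\max_f W_q(f_\#\mu_0,f_\#\mu_1).$$

All proofs are in Appendix A.

### 3.3 FGW Geodesics

For $q=2$ and $\alpha\in(0,1)$, an FGW coupling minimizes
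$$(1-\alpha)\,\mathbb E\|X_0(u)-X_1(v)\|^2+\alpha\,\mathbb E|A_0(u,u')-A_1(v,v')|^2,$$
where $(u,v)$ and $(u',v')$ are independent draws from the coupling. At time $s$, the associated geodesic has the coupled pairs as nodes. Its features are $(1-s)X_0(u)+sX_1(v)$, and its edge weights are $(1-s)A_0(u,u')+sA_1(v,v')$.

## 4 Theoretical Foundation

Section 4.1 states the objective, Section 4.2 relates it to self-training, and Section 4.3 gives the main results.

### 4.1 Problem Setup

**Definition 3 (Energy).** A $T$-step path is a sequence of graphs $\mathcal H_0=\mathcal G_0,\mathcal H_1,\dots,\mathcal H_T=\mathcal G_1$. Its length and energy are
$$\ell=\sum_{t=1}^T D_L(\mathcal H_{t-1},\mathcal H_t),\qquad \mathcal E=\sum_{t=1}^T D_L^q(\mathcal H_{t-1},\mathcal H_t).$$
Let $\mathcal E^*_{L,T}(\mathcal G_0,\mathcal G_1)$ be the infimum of $\mathcal E$ over all such paths.

Jensen's inequality and the triangle inequality give
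$$\mathcal E\ \ge\ \ell^q/T^{q-1}\ \ge\ D_L^q(\mathcal G_0,\mathcal G_1)/T^{q-1}.\tag{1}$$
A geodesic would attain equality.

### 4.2 Error Bound

Zeng et al. (2026) obtain the exponent $q$ from a Hölder condition of order $q>1$ on the loss. On a convex prediction space only constants satisfy that condition, so we use an elementary margin argument instead.

Let $Y_0,Y_1$ be the true labels, and let $f_0,\dots,f_T$ be GNNs of depth $L$ that output class scores. Put $y_0=Y_0$, and let $y_t$ be the labels that $f_{t-1}$ predicts on $\mathcal H_t$. Fix $\gamma>0$. Let $\eta_t$ be the mass of nodes of $\mathcal H_t$ at which the $f_t$-score of $y_t$ fails to exceed all other scores by more than $\gamma$.

A *trajectory* is a random sequence $(\omega_0,\dots,\omega_T)$ in which $\omega_t$ has the degree distribution of $\mathcal H_t$.

**Proposition 1 (Error bound).** *For every trajectory, the $\mu_1$-mass misclassified by $f_T$ is at most*
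$$\sum_{t=0}^T\eta_t+\Big(\frac2\gamma\Big)^q\sum_{t=1}^T\mathbb E\,d_L^q(\omega_{t-1},\omega_t)+\Pr[Y_0(\omega_0)\ne Y_1(\omega_T)].$$

The three terms measure training error, shift, and label mismatch. Gluing optimal couplings gives a trajectory for which the middle sum is exactly $\mathcal E$.

### 4.3 Optimal Path

**Theorem 1 (Optimal energy).** *There is $c_q>0$, depending only on $q$, such that the following hold for every $L\ge1$.*

*(a) For all graphs $\mathcal G_0,\mathcal G_1$ and all $T\ge1$,*
$$\mathcal E^*_{L,T}(\mathcal G_0,\mathcal G_1)\le(7q)^q\min\{1,L/T\}^{q-1}\,D_L^q(\mathcal G_0,\mathcal G_1).$$

*(b) There are simple unweighted graphs with $D_L(\mathcal G_0,\mathcal G_1)=1$ such that, for all $T\ge1$,*
$$\mathcal E^*_{L,T}(\mathcal G_0,\mathcal G_1)\ge c_q\min\{1,L/T\}^{q-1}.$$

In the worst case, $T$ steps are therefore worth only $T/L$ steps on a geodesic. Sampling a curve at equal arc lengths shows that every continuous curve between the graphs in (b) has length at least $c_q^{1/q}L^{1-1/q}$. In particular, the space is not geodesic for large $L$.

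The exponent comes from congestion. If a fraction $m$ of the nodes is in transit, an $L$-step walk meets about $mL$ of them, and their effects can accumulate. This limits $m$ to about $1/L$. The moving nodes must then travel at speed $1/m$, which has $L^q$ norm $m^{1/q-1}=L^{1-1/q}$.

Mean aggregation is Lipschitz for $W_1$ between neighborhoods. One could allow every aggregator that is Lipschitz for $W_q$, in the spirit of Assumption A of Zeng et al. (2026). At depth one, the corresponding node distance is
$$\tilde d(u,v)=\max\{d_0(u,v),\ W_q(X_\#P_u,X_\#P_v)\}.$$
Define $\tilde D$ and $\tilde{\mathcal E}$ from $\tilde d$ as above.

**Theorem 2 (Role of aggregation).** *For every $T$, there are simple unweighted graphs with $\tilde D(\mathcal G_0,\mathcal G_1)=1$ such that every $T$-step path between them has $\tilde{\mathcal E}\ge 8^{-q}/4$.*

## 5 Methodology

We now construct the path behind Theorem 1(a). Fix a coupling $\pi\in\Pi(\mu_0,\mu_1)$ with support $\mathcal Z$. For $z=(u,v)$, put $c(z)=d_L(u,v)$.

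**Interpolation with clocks.** A *clock law* is a finitely supported distribution $\lambda$ on $[0,1]$. If its mean is $\bar\theta$, define distributions $\lambda_0,\lambda_1$ by
$$(1-\theta)\lambda(\theta)=(1-\bar\theta)\lambda_0(\theta),\qquad\theta\lambda(\theta)=\bar\theta\lambda_1(\theta).$$
When $\bar\theta\in\{0,1\}$, one of them is undetermined, and any finitely supported choice is allowed.

The graph $\mathcal H[\lambda]$ has nodes $(z,\theta)\in\mathcal Z\times\operatorname{supp}\lambda$, with features $(1-\theta)X_0(u)+\theta X_1(v)$. The weight between $(z,\theta)$ and $(z',\theta')$ is
$$\pi(z)\pi(z')\Big[(1-\bar\theta)\lambda_0(\theta)\lambda_0(\theta')K_0(u,u')+\bar\theta\lambda_1(\theta)\lambda_1(\theta')K_1(v,v')\Big].\tag{2}$$
This matrix is symmetric, and its row sums are $\pi(z)\lambda(\theta)$. For $\lambda=\delta_s$, it is the linear interpolation of Section 3.3, applied to the kernels $K_0,K_1$.

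**Lemma 2 (Stability).** *Let $\lambda,\lambda'$ be clock laws with*
$$\int\theta\,d\lambda_0\le\epsilon,\qquad\int(1-\theta)\,d\lambda_1\le\epsilon,\qquad \max_{\sigma\in\{0,1\}}W_1(\lambda_\sigma,\lambda'_\sigma)\le\zeta.$$
*Let $(\theta,\theta')$ be any coupling of $\lambda,\lambda'$, and let $z\sim\pi$ be independent of it. Then the nodes $w=(z,\theta)$ of $\mathcal H[\lambda]$ and $w'=(z,\theta')$ of $\mathcal H[\lambda']$ satisfy*
$$\|d_L(w,w')\|_q\le(1+2L\epsilon)\big(\|\theta-\theta'\|_q+L\zeta\big)\|c\|_q.$$

Here $\epsilon$ bounds how often a walk switches between source edges and target edges. The parameter $\zeta$ measures the change in the clocks that the walk meets.

**Staggered path.** Let $\upsilon$ be uniform on $\{(j-\frac12)/T:1\le j\le T\}$. Set
$$m(s)=\frac{s(1-s)}L,\qquad\lambda^s=\Big(1-s-\frac{m(s)}2\Big)\delta_0+m(s)\,\upsilon+\Big(s-\frac{m(s)}2\Big)\delta_1.\tag{3}$$
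Let $s_t$ be the $t/T$-quantile of the $\mathrm{Beta}(1/q,1/q)$ distribution. For $q=2$, this is $\sin^2(\frac{t}{T}\cdot 90^\circ)$. Put $\mathcal H_t=\mathcal H[\lambda^{s_t}]$ for $0<t<T$.

**Theorem 3 (Staggered path).** *This path has a trajectory with $(\omega_0,\omega_T)\sim\pi$ and*
$$\|d_L(\omega_{t-1},\omega_t)\|_q\le\frac{7qL^{1-1/q}}{T}\,\|c\|_q\qquad(1\le t\le T).$$
*If $\pi$ is an optimal vertex of the transport polytope in Definition 2, then $\|c\|_q=D_L(\mathcal G_0,\mathcal G_1)$, and each $\mathcal H_t$ has at most $(T+2)(|\mathcal V_0|+|\mathcal V_1|-1)$ nodes.*

**Remark.** The same path serves all GNNs of depth $L$. Since $\pi$ is arbitrary, it can also be chosen using side information about the labels, which controls the last term of Proposition 1.

## 6 Examples

We compare the staggered path with two simpler choices.

### 6.1 The FGW Geodesic

Let both graphs consist of a hexagon and two triangles, all disjoint. In $\mathcal G_0$, the hexagon has scalar feature $0$ and the triangles have feature $a$. In $\mathcal G_1$, these features are exchanged.

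**Proposition 2.** *Suppose $a>0$ and $a^2<\alpha/(36(1-\alpha))$. Then $D_L(\mathcal G_0,\mathcal G_1)=0$ for all $L$. Yet for every FGW coupling, all nodes of the geodesic's midpoint have feature $a/2$.*

The staggered path has energy $0$ here, while the FGW geodesic has energy at least $a^2/T$ for even $T$. If the class of a node is its feature, direct transfer is perfect. At the FGW midpoint, every GNN gives all nodes the same scores.

### 6.2 A Common Clock

One could keep linear interpolation and change only the coupling, taking $\mathcal H_t=\mathcal H[\delta_{t/T}]$ with a $D_L$-optimal $\pi$. Lemma 2, with $\epsilon=1$ and $\zeta=1/T$, bounds each step by $(2L+1)(L+1)D_L(\mathcal G_0,\mathcal G_1)/T$. This path is not rate-optimal.

**Proposition 3.** *For $L\ge4$, the graphs of Theorem 1(b) have an optimal coupling for which $D_L(\mathcal G_0,\mathcal H[\delta_{1/2}])\ge(L-4)/5$.*

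By (1), for even $T$ its energy exceeds that of the staggered path by a factor $\Omega(L)$.

## 7 Conclusions

We determined the worst-case energy of graph interpolation as measured by mean-aggregation GNNs. Depth costs a factor of order $L^{1-1/q}$ in path length. A staggered interpolation attains this factor, and no choice of intermediate graphs improves its order.

# Appendix

## A Proof

Section A.1 proves the basic facts, and Section A.2 the upper bound. Section A.3 builds the hard instances, which Sections A.4 and A.5 use for the two lower bounds. Section A.6 treats the examples.

### A.1 Proof for Duality and Error Bound

By induction, $d_{l-1}\le d_l$, so $d_l(u,v)=\max\{d_{l-1}(u,v),\mathrm{OT}_{l-1}(P_u,P_v)\}$. Another induction shows that if $F$ is $C$-Lipschitz on the feature vectors that occur, then
$$|P^l(F\circ X)(u)-P^l(F\circ X)(v)|\le C\,d_l(u,v)\le C\,d_L(u,v)\qquad(0\le l\le L).\tag{4}$$

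**Proof of Lemma 1.** If $h^{(l-1)}$ is $1$-Lipschitz for $d_{l-1}$, then $(h^{(l-1)},Ph^{(l-1)})$ is $1$-Lipschitz for $d_l$. This proves the inequality.

For equality, work on the disjoint union of the two graphs. The real functions that are $1$-Lipschitz for $d_l$ and vanish at a fixed node form a polytope. Let $g_l$ be the vector-valued function that lists its vertices. By Kantorovich duality,
$$\|g_l(u)-g_l(v)\|=d_l(u,v),\qquad\|Pg_l(u)-Pg_l(v)\|=\mathrm{OT}_l(P_u,P_v).$$
So $X(u)\mapsto g_0(u)$ and $(g_{l-1}(u),Pg_{l-1}(u))\mapsto g_l(u)$ are well-defined isometries. Extending each coordinate by McShane's theorem gives the layers $\phi_l$. ∎

**Proof of Proposition 1.** Suppose that $f_{t-1}$ has margin greater than $\gamma$ for $y_{t-1}$ at $\omega_{t-1}$, and that $d_L(\omega_{t-1},\omega_t)\le\gamma/2$. Then Lemma 1 gives $y_t(\omega_t)=y_{t-1}(\omega_{t-1})$. If this holds at every step and $f_T$ has its margin at $\omega_T$, then $f_T$ predicts $Y_0(\omega_0)$ there. A union bound and Markov's inequality finish the proof. ∎

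### A.2 Proof for Optimal Path

**Proof of Lemma 2.** Write $z=(z_0,z_1)$. For $\sigma\in\{0,1\}$, define
$$Q_\sigma(z,z')=K_\sigma(z_\sigma,z'_\sigma)\pi(z'),\qquad N^\sigma(z)=Q_\sigma(z,\cdot)\otimes\lambda_\sigma.$$
The Markov kernel $Q_\sigma$ preserves $\pi$, so it contracts $L^q(\pi)$. Under $Q_\sigma(z,\cdot)$, the coordinate $z'_\sigma$ has law $P_{z_\sigma}$. By (2), the walk on $\mathcal H[\lambda]$ has rows
$$P_{(z,\theta)}=(1-\theta)N^0(z)+\theta N^1(z).\tag{5}$$

Let $\Theta\subset[0,1]$ be a finite set containing the supports of $\lambda,\lambda',\lambda_\sigma,\lambda'_\sigma$. Use (5) and the feature formula to extend both chains to $\mathcal Z\times\Theta$. The distance $d_l$ makes sense for these chains. It is unchanged on the original nodes, from which no new node is reachable.

*Step 1: distance to the original graphs.* Put $\chi_l^\sigma(z)=\mathrm{OT}_l(N^\sigma(z),P_{z_\sigma})$ and $\chi^\sigma_{-1}=0$. For $1\le l\le L$, both $d_0(z_0,z_1)$ and $\mathrm{OT}_{l-1}(P_{z_0},P_{z_1})$ are at most $c(z)$. Convexity of $\mathrm{OT}$ and the triangle inequality therefore give, for $0\le l\le L$,
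$$d_l((z,\theta),z_\sigma)\le|\theta-\sigma|\,c(z)+(1-\theta)\chi^0_{l-1}(z)+\theta\chi^1_{l-1}(z).\tag{6}$$
Coupling $(z',\theta')\sim N^\sigma(z)$ with $z'_\sigma$ gives
$$\chi_l^\sigma(z)\le\sum_{z',\theta'}Q_\sigma(z,z')\lambda_\sigma(\theta')\,d_l((z',\theta'),z'_\sigma).\tag{7}$$
Hence $\max_\sigma\|\chi^\sigma_l\|_q\le\epsilon\|c\|_q+\max_\sigma\|\chi^\sigma_{l-1}\|_q$. It follows that $b=c+\chi^0_{L-1}+\chi^1_{L-1}$ satisfies
$$\|b\|_q\le(1+2L\epsilon)\|c\|_q.$$

*Step 2: changing one clock.* The triangle inequality gives $\mathrm{OT}_{L-1}(N^0(z),N^1(z))\le b(z)$. By (5), within the first chain,
$$d_L((z,\theta),(z,\theta'))\le|\theta-\theta'|\,b(z).\tag{8}$$

*Step 3: changing the clock law.* Let $\Gamma_l(z,\theta)$ be the $d_l$-distance between the copies of $(z,\theta)$ in the two chains. Their features agree, so $\Gamma_0=0$. Couple their transitions by using the same $\sigma$, the same $z'$, and an optimal coupling of $\lambda_\sigma,\lambda'_\sigma$. By (8),
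$$\Gamma_l(\cdot,\theta)\le\sum_{\sigma}(1-|\theta-\sigma|)\;Q_\sigma\Big[\zeta b+\int\Gamma_{l-1}(\cdot,\theta')\,d\lambda'_\sigma(\theta')\Big].$$
Therefore $\max_\theta\|\Gamma_L(\cdot,\theta)\|_q\le L\zeta\|b\|_q$.

Finally, $d_L(w,w')\le|\theta-\theta'|b(z)+\Gamma_L(z,\theta')$. Take $L^q$ norms and use the independence of $z$. ∎

**Proof of Theorem 3.** The law $\lambda^s$ has mean $s$. For all $s\in[0,1]$, we may take
$$\lambda_0^s=\Big(1-\frac s{2L}\Big)\delta_0+\frac sL(1-\theta)\upsilon,\qquad\lambda_1^s=\Big(1-\frac{1-s}{2L}\Big)\delta_1+\frac{1-s}L\,\theta\upsilon.$$
Since $\theta(1-\theta)\le\frac14$, Lemma 2 applies to $\lambda^s,\lambda^{s'}$ with $\epsilon=1/(4L)$ and $\zeta=|s-s'|/(4L)$.

To couple the clocks, take $U$ uniform on $(0,1)$ and set
$$\vartheta_s=\operatorname{clip}_{[0,1]}\Big(\frac12+\frac{s-U}{m(s)}\Big),\qquad\vartheta_0=0,\quad\vartheta_1=1.$$
Its law is (3), with $\upsilon$ replaced by the uniform law on $(0,1)$. For fixed $U$, the map $s\mapsto\vartheta_s$ is Lipschitz. Where $0<\vartheta_s<1$, its derivative is
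$$\frac{1-m'(s)(\vartheta_s-\frac12)}{m(s)},$$
which has absolute value at most $3/(2m(s))$. Elsewhere the derivative is zero almost everywhere. Thus $\|\partial_s\vartheta_s\|_q\le\frac32m(s)^{1/q-1}$. Moreover,
$$I:=\int_0^1m(s)^{1/q-1}ds\le L^{1-1/q}\int_0^1\big(s^{1/q-1}+(1-s)^{1/q-1}\big)ds=2qL^{1-1/q}.$$

The points $s_t$ divide this integral equally. Since $m\le1$, we also have $s_t-s_{t-1}\le I/T$. Obtain $\theta_t\sim\lambda^{s_t}$ from $\vartheta_{s_t}$ by rounding values in $(0,1)$ to the nearest point of $\operatorname{supp}\upsilon$. Minkowski's inequality gives $\|\theta_t-\theta_{t-1}\|_q\le(\frac32I+1)/T$. For $\omega_t=(z,\theta_t)$, Lemma 2 now gives
$$\|d_L(\omega_{t-1},\omega_t)\|_q\le\frac3{2T}\Big(\frac32I+1+\frac I4\Big)\|c\|_q\le\frac{7qL^{1-1/q}}T\|c\|_q.$$

At $s=\sigma\in\{0,1\}$, induction in (6) and (7) gives $d_L((z,\sigma),z_\sigma)=0$. So we may replace the two end graphs by $\mathcal G_0,\mathcal G_1$ and take $(\omega_0,\omega_T)=z$. The size bound holds because a vertex of the transport polytope has at most $|\mathcal V_0|+|\mathcal V_1|-1$ nonzero entries. ∎

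**Proof of Theorem 1(a).** For $T\ge L$, use Theorem 3. For $T<L$, stay at $\mathcal G_0$ until the last step. ∎

### A.3 The Hard Instances

Fix integers $L\ge1$, $k\ge100L$ and $\Lambda\ge10$. Put
$$\kappa=40\Lambda,\qquad r=40k\Lambda^2,\qquad R=2^{L+1}k\Lambda.$$

Regular graphs of any given degree at least $3$ and arbitrarily large girth exist (Erdős & Sachs, 1963). Taking a component of a bipartite double cover, we obtain a finite connected $k$-regular bipartite graph $B$ of girth greater than $200r$. Properly color its edges with $k$ colors, using König's theorem. Write $e_0,e_1$ for the left and right endpoints of an edge $e$.

Let $(|B|,\rho)$ be $B$ viewed as a geodesic space with unit edges. The map $\iota(x)=\rho(x,\cdot)\in\mathbb R^{V(B)}$ is isometric on vertices.

**The graphs.** The graph $\mathcal G_\sigma$ has nodes $(e,j)_\sigma$, for $e\in E(B)$ and $0\le j\le L$. For each $e$, these nodes form a path from the *head* $(e,0)_\sigma$ to the *tip* $(e,L)_\sigma$. The heads of distinct edges $e,e'$ are adjacent when $e_\sigma=e'_\sigma$. Each component is thus a $k$-clique with pendant paths. The features have three blocks:
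$$X((e,j)_\sigma)=\big(\iota(e_\sigma),\ \ R\,1_{j=0}\,\mathbf b_{\mathrm{color}(e)},\ \ R\,1_{j=L}\,\mathbf b_e\big),$$
where the $\mathbf b$'s are standard basis vectors. In any graph with this feature space, $\xi(w)$ denotes the first block of $X(w)$. The heads have total mass $k/(k+2L-1)$.

**The distance is one.** Given $e$, match the component at $e_0$ with the component at $e_1$ by color. This isomorphism sends $(e,j)_0$ to $(e,j)_1$. It changes features by exactly $1$, except at the tips of edges other than $e$. Those tips are more than $L$ steps from $(e,j)_0$. Coupling the walks through the isomorphism gives $d_L((e,j)_0,(e,j)_1)=1$. Every source node and target node have first blocks at distance at least $1$. Hence $D_L(\mathcal G_0,\mathcal G_1)=1$.

**Tags.** A node $w$ of any graph has *tag* $e$ if $d_L(w,(e,0)_0)\le\Lambda$.

After $L$ steps from $(e,0)_0$, the expected $\mathbf b_e$-coordinate is $Rk^{-1}2^{1-L}=4\Lambda$. From any other head it is $0$. By (4), distinct source heads are at distance at least $4\Lambda$, so a node has at most one tag. In $\mathcal G_1$, the only node with tag $e$ is $(e,0)_1$. Indeed, the other heads are at distance at least $4\Lambda-1$ from $(e,0)_0$, and the remaining nodes are at distance at least $R$.

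**Lemma 3.** *Let $(Z_l)$ be the walk from a node with tag $e$, in any graph. For $0\le l\le L$:*

1. *$\mathbb E\|\xi(Z_l)-\iota(e_0)\|\le\Lambda$.*
2. *If $l\ge1$, then $\Pr[Z_l\text{ has tag }e']\le4L/k$ for each fixed $e'$.*
3. *The probability that $Z_l$ has some tag $e'$ with $\rho(e'_0,e_0)>r$ is at most $1/k$.*

**Proof.** The expectation in (1) is zero at $(e,0)_0$, so (1) follows from (4).

For (2), the walk from $(e,0)_0$ leaves its clique before step $l$ with probability at most $(l-1)/k$. So at step $l$ it is at a head of a given color with probability at most $L/k$. Apply (4) to the positive part of the feature coordinate for the color of $e'$. Its expectation at $Z_l$ is at most $RL/k+\Lambda\le2RL/k$. On nodes with tag $e'$, it is at least $R-\Lambda\ge R/2$. Markov's inequality gives (2).

The event in (3) forces $\|\xi(Z_l)-\iota(e_0)\|>r-\Lambda$. Apply (1) and Markov's inequality. ∎

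Now fix an arbitrary path from $\mathcal G_0$ to $\mathcal G_1$. Let $\mathcal S$ be the finite set of vectors $\xi(w)$ that occur on the path and lie within $2r$ of $\iota(V(B))$. This set contains $\iota(V(B))$.

**Lemma 4.** *There is a $2$-Lipschitz map $\psi:\mathcal S\to|B|$ with $\psi(\iota(x))=x$ for all vertices $x$.*

**Proof.** For each $y\in\mathcal S$, choose a vertex $x_y$ with $\|y-\iota(x_y)\|\le2r$. Starting from $\iota(V(B))$, we extend $\psi$ one point at a time.

To place $y$, consider the closed balls with center $\psi(y')$ and radius $2\|y-y'\|$, over all placed $y'$ with $\|y-y'\|\le12r$. They intersect pairwise, since $|B|$ is geodesic and $\psi$ is $2$-Lipschitz so far. They are connected, and all lie within $52r$ of $x_y$, where $|B|$ is a tree. By Helly's property for subtrees, they have a common point. Take it as $\psi(y)$.

For any other placed $y'$, passing through $x_y$ and $x_{y'}$ gives
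$$\rho(\psi(y),\psi(y'))\le4r+(\|y-y'\|+4r)+4r\le2\|y-y'\|.\qquad∎$$

**Side functions.** Let $x\in|B|$ be within $4r$ of $e_0$. Set $f_e^\sigma(x)=\rho(e_{1-\sigma},x)$ if the geodesic from $e_{1-\sigma}$ to $x$ starts along $e$, and $f_e^\sigma(x)=0$ otherwise. This neighborhood is a convex subtree. Hence both functions are $1$-Lipschitz, and $f_e^0(x)+f_e^1(x)=1+\rho(x,e)$.

For each first block $y$ occurring on the path, define
$$F_e^\sigma(y)=\min\big\{f_e^\sigma(\psi(y)),\ \kappa,\ 2r-\|y-\iota(e_0)\|\big\}$$
if $\|y-\iota(e_0)\|\le2r$, and $F_e^\sigma(y)=0$ otherwise. These functions are nonnegative and $2$-Lipschitz.

Call $y$ *near* $e$ if $\|y-\iota(e_0)\|\le r$. In that case $F_e^\sigma(y)=\min\{f_e^\sigma(\psi(y)),\kappa\}$, so
$$F_e^0(y)+F_e^1(y)\ge\min\{1+\rho(\psi(y),e),\ \kappa\}.\tag{9}$$
In the setting of Lemma 3, $\xi(Z_l)$ is near $e$ with probability at least $1-\Lambda/r$.

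### A.4 Proof for Lower Bound

Take $k=100L^3$ and $\Lambda=10L$. For a node $w$ with tag $e$, and for $0\le l\le L$, set
$$M_l^\sigma(w)=P^l(F_e^\sigma\circ\xi)(w),\qquad S_l(w)=M_l^0(w)+M_l^1(w).$$
The pair $(M_l^0,M_l^1)$ equals $(1,0)$ at $(e,0)_0$ and $(0,1)$ at $(e,0)_1$. By (4), each $M_l^\sigma$ is $2$-Lipschitz for $d_L$ among nodes with the same tag. Together with (9), this gives $\frac12\le S_l\le5\Lambda$.

Call a tagged node *$l$-balanced* if $\min_\sigma M_l^\sigma\ge S_l/8$. Put $g_l=1/S_l$ on these nodes and $g_l=0$ on all others. Balanced nodes play the role of nodes in transit. The next lemma limits how many of them a graph can contain.

**Lemma 5 (Congestion).** *Every graph on the path satisfies*
$$\sum_{l=0}^L\mathbb E_\mu\,g_l^p\le C_p:=2^p\Big(1+\frac{512}{1-2^{1-p}}\Big).$$

**Proof.** Run the stationary walk $Z_0,\dots,Z_L$ with natural filtration $(\mathcal F_j)$, and put $\Xi=\xi(Z_L)$. The sum to be bounded equals $\mathbb E\sum_jg_{L-j}^p(Z_j)$. If $Z_j$ has tag $e^j$, then
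$$M^\sigma_{L-j}(Z_j)=\mathbb E[F^\sigma_{e^j}(\Xi)\mid\mathcal F_j].$$

Let $o$ be the left endpoint of the first tag met by the walk. Call a tagged index $j$ *regular* if $e^j$ differs from all earlier tags and $\rho(e^j_0,o)\le r$. Apply Lemma 3 to each of the at most $L^2$ pairs of indices. The expected number of irregular tagged indices is at most $L^2(4L+1)/k\le1$, so they contribute at most $2^p$.

Fix $s\in\{1,2,4,\dots\}$ with $s\le10\Lambda$. Let $J_s$ be the set of regular $j$ such that $Z_j$ is $(L-j)$-balanced and $s/2\le S_{L-j}(Z_j)<s$. We show that $\mathbb E|J_s|\le512s$.

For an integer $h\ge0$, let $J_{s,h}=\{j\in J_s:\rho(o,e^j)=h\}$. Let $\tau_h$ be its first element, or $\infty$ if it is empty. Membership of $j$ is $\mathcal F_j$-measurable, so $\tau_h$ is a stopping time. When it is finite, write $e'=e^{\tau_h}$.

*Step 1: few indices occur at each depth $h$.* For $j\in J_{s,h}$, let $F_j^{\rm out}=F^\sigma_{e^j}$, where $e^j_\sigma$ is the endpoint farther from $o$. Balance gives $\mathbb E[F_j^{\rm out}(\Xi)\mid\mathcal F_j]\ge s/16$.

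Suppose $F_j^{\rm out}(\Xi)>0$. Then $\psi(\Xi)$ lies within $5r$ of $o$, where $|B|$ is a tree, and the geodesic from $o$ to $\psi(\Xi)$ enters $e^j$. This geodesic enters at most one edge of depth $h$, and the edges $e^j$ are distinct. So at most one $F_j^{\rm out}(\Xi)$ with $j\in J_{s,h}$ is positive. Its value is at most $\kappa$, and also at most
$$\rho(o,\psi(\Xi))-h\le1+\rho(\psi(\Xi),e').$$
By (9), on the event $\tau_h<\infty$,
$$\sum_{j\in J_{s,h}}F_j^{\rm out}(\Xi)\le F^0_{e'}(\Xi)+F^1_{e'}(\Xi)+\kappa\,1[\Xi\text{ is not near }e'].$$
Given $\mathcal F_{\tau_h}$, the right side has expectation at most $s+\kappa\Lambda/r\le2s$. Therefore
$$\mathbb E|J_{s,h}|\le32\Pr[\tau_h<\infty].$$

*Step 2: few depths occur.* Condition on $\mathcal F_{\tau_h}$, with $\tau_h<\infty$. With probability at least $\frac34-\Lambda/r\ge\frac12$, the point $\Xi$ is near $e'$ and $F^0_{e'}(\Xi)+F^1_{e'}(\Xi)<4s\le\kappa$. On this event, (9) gives
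$$|\rho(o,\psi(\Xi))-h|<4s.$$
For each outcome, at most $8s$ integers $h$ satisfy this inequality. Hence $\sum_h\Pr[\tau_h<\infty]\le16s$.

The two steps give $\mathbb E|J_s|\le512s$. The regular indices therefore contribute at most
$$\sum_s512s\,(2/s)^p\le\frac{512\cdot2^p}{1-2^{1-p}}.\qquad∎$$

**Proof of Theorem 1(b).** We show that every path satisfies
$$\mathcal E\ge32^{-q}/4\qquad\text{or}\qquad\ell\ge\tfrac1{16}(L/C_p)^{1/p}.\tag{10}$$
The second alternative holds if $\ell>L$, so assume $\ell\le L$.

Glue optimal couplings into a trajectory, and put $\Delta_t=d_L(\omega_{t-1},\omega_t)$. Let $\Omega$ be the event that $\omega_0$ is a head and $\sum_t\Delta_t\le\Lambda$. Then $\Pr[\Omega]\ge1-2L/k-\frac1{10}\ge\frac12$. On $\Omega$, all the $\omega_t$ have one tag $e$, and the trajectory runs from $(e,0)_0$ to $(e,0)_1$.

On tagged nodes, define $\varphi_l=\operatorname{clip}_{[1/4,3/4]}(M_l^1/S_l)$. On $\Omega$, this function increases by $\frac12$ along the trajectory.

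Let $w,w'$ have the same tag, and put $\Delta=d_L(w,w')$. Dropping the index $l$ and using primes for values at $w'$, we have
$$\Big|\frac{M^1}S-\frac{M'^1}{S'}\Big|=\frac{|(M^1-M'^1)M'^0-(M^0-M'^0)M'^1|}{SS'}\le\frac{2\Delta}S.$$
If $w$ is not $l$-balanced, its ratio lies outside $[\frac18,\frac78]$. If also $\Delta\le\frac1{32}$, the ratio changes by at most $\frac18$, so $\varphi_l$ does not change. In all cases,
$$|\varphi_l(w)-\varphi_l(w')|\le2\Delta\,g_l(w)+\tfrac12(32\Delta)^q.$$

Sum along the trajectory on $\Omega$, take expectations, and average over $l$. With $\bar g=\frac1{L+1}\sum_lg_l$, this gives
$$\frac14\le2\sum_t\mathbb E[\Delta_t\,\bar g(\omega_{t-1})]+\frac{32^q}2\mathcal E.$$
Jensen's inequality and Lemma 5 give $\|\bar g(\omega_{t-1})\|_p\le(C_p/L)^{1/p}$. By Hölder's inequality,
$$\frac14\le2\ell\,(C_p/L)^{1/p}+\frac{32^q}2\mathcal E.$$
This proves (10). Since $q/p=q-1$, inequality (1) gives the theorem with $c_q=\min\{32^{-q}/4,\ 16^{-q}C_p^{1-q}\}$. ∎

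### A.5 Proof for Role of Aggregation

**Proof of Theorem 2.** Use Section A.3 with $L=1$, $k=100T$ and $\Lambda=100T^2$. The same isomorphisms give $\tilde D(\mathcal G_0,\mathcal G_1)=1$. We may assume $\tilde{\mathcal E}\le1$.

Glue $\tilde D$-optimal couplings, put $\Delta_t=\tilde d(\omega_{t-1},\omega_t)$, and define $\Omega$ as before. Then $\Pr[\Omega^c]\le1/k+T/\Lambda=2/k$. Since $\tilde d\ge d_1$, the trajectory keeps its tag on $\Omega$. In particular, untagged nodes have mass at most $2/k$ in every $\mathcal H_t$.

For a node $w$ with tag $e$, let $Z_1\sim P_w$ and define
$$\Phi(w)=\mathbb E\operatorname{clip}_{[1/4,3/4]}F_e^1(\xi(Z_1)),\qquad\beta(w)=\Pr[0<F_e^1(\xi(Z_1))<1].$$
Set $\beta=0$ on untagged nodes. If $F_e^1(y)\notin(0,1)$ and $\|y-y'\|\le\frac18$, the clipped values at $y$ and $y'$ agree. For nodes with the same tag, an optimal $W_q$-coupling therefore gives
$$|\Phi(w)-\Phi(w')|\le\tfrac12\beta(w)+\tfrac12\big(8\tilde d(w,w')\big)^q.$$

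Now take a stationary step $(Z_0,Z_1)$ in $\mathcal H_t$. Suppose that $Z_0$ has tag $e$ and $0<F_e^1(\xi(Z_1))<1$. Then one of three events occurs.

- The point $\xi(Z_1)$ is not near $e$. This has probability at most $\Lambda/r\le1/k$.
- The node $Z_1$ is untagged. This has probability at most $2/k$.
- The node $Z_1$ is tagged, and $\psi(\xi(Z_1))$ lies in the interior of $e$. Then $Z_1$ determines $e$. By reversibility, $Z_0$ is one step of the walk from $Z_1$. Lemma 3(2) bounds the probability by $4/k$.

Thus $\mathbb E_\mu\beta\le7/k$. On $\Omega$, the function $\Phi$ increases by $\frac12$, so
$$\frac14\le\frac{7T}{2k}+\frac{8^q}2\tilde{\mathcal E}.$$
With $k=100T$, this yields $\tilde{\mathcal E}\ge8^{-q}/4$. ∎

### A.6 Proof for Examples

**Proof of Proposition 2.** Features are constant on components, so nodes with equal features have $d_L=0$. The two feature distributions agree, hence $D_L=0$.

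Let $\pi$ be any coupling, and let $x$ be the mass it sends from source triangles to the target hexagon. Exactly $2x$ mass keeps its feature. For a source edge $uu'$, let $n(uu')$ be the probability that independent samples from $\pi(\cdot\mid u)$ and $\pi(\cdot\mid u')$ are not adjacent.

No hexagon node lies in a triangle. So for $u$ in a source triangle, $\pi(\text{hexagon}\mid u)$ is at most the sum of $n$ over that triangle's edges. Each node has mass $\frac1{12}$, which gives $x\le\frac14\sum n(uu')$. The structural distortion is at least $\frac2{144}\sum n(uu')\ge x/18$. The FGW objective is therefore at least
$$(1-\alpha)a^2(1-2x)+\alpha x/18.$$
The identity coupling costs $(1-\alpha)a^2$. Under the assumption on $a$, every optimal coupling has $x=0$. It pairs only opposite features, so all midpoint features equal $a/2$. ∎

**Proof of Proposition 3.** Use the optimal coupling $(e,j)_0\leftrightarrow(e,j)_1$. At each step, the walk on $\mathcal H[\delta_{1/2}]$ chooses $\sigma$ uniformly and moves as in $\mathcal G_\sigma$.

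Start at a head. With probability at least $1-L^2/k$, the first $L$ steps visit only new heads. On this event, let $x_j$ be the vertex of $B$ whose clique is used at step $j$. After consecutive repetitions are deleted, $x_1,\dots,x_L$ is a non-backtracking path. Its length is the number $N$ of changes of $\sigma$. By the girth bound, $\rho(x_1,x_L)=N$, so $\|\xi(Z_L)-\xi(Z_0)\|\ge N-1$.

Since $\mathbb EN=(L-1)/2$, every head $w$ satisfies
$$\Psi(w):=\mathbb E_w\|\xi(Z_L)-\xi(w)\|\ge\frac{L-1}2-\frac{L^3}k-1\ge\frac L2-2.$$
By (4), $\Psi$ is $2$-Lipschitz for $d_L$, and it vanishes on $\mathcal G_0$. The heads have mass at least $0.98$, which proves the claim. ∎

## B Algorithm

**Input:** graphs $\mathcal G_0,\mathcal G_1$, depth $L$, number of steps $T$, exponent $q$.

1. Compute $d_0,\dots,d_L$ on $\mathcal V_0\times\mathcal V_1$. This takes $L|\mathcal V_0||\mathcal V_1|$ linear transport problems between neighborhoods.
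2. Find an optimal vertex $\pi$ of $\Pi(\mu_0,\mu_1)$ for the linear cost $d_L^q$.
3. For $t=1,\dots,T-1$, form $\lambda^{s_t}$ by (3), and output $\mathcal H[\lambda^{s_t}]$ by (2).

## C Limitations and Future Directions

- **Energy and risk.** Our lower bounds concern path energy. They do not bound the target risk of every adaptation algorithm. Proposition 1 is informative only when the intermediate pseudo-labels can be fitted with a margin and the coupling largely respects the labels. We report no experiments.
- **Feature geometry.** The hard instances are large and use high-dimensional features with the maximum norm. Theorem 3 and its proof hold for any feature norm, but low-dimensional or Euclidean features might allow a smaller factor.
- **Constants.** We have not optimized the dependence on $q$, and we do not determine the optimal factor for $q=\infty$.
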